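# Sharp Limits of the Self-Adjusting Property for Hybrid Spectral Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

The self-adjusting property says that Dai–Yuan type methods produce sufficient descent at most iterations, provided that the gradient norms stay between two positive constants. This paper determines what remains of it on convergent runs with arbitrary standard Wolfe steps. For functions with Lipschitz gradient, sufficient descent can be confined to an arbitrarily sparse infinite set of iterations. Under the Polyak–Łojasiewicz inequality with large condition number $\kappa$, and for a fixed descent threshold of at most $1/4$, its worst-case frequency has exact order $\kappa^{-1}$ for the Dai–Yuan method and $\kappa^{-2/3}$ for the hybrid methods HSDY, S-HSDY, and DS-HSDY (as published). For strongly convex functions in unrestricted dimension, the order remains $\kappa^{-1}$ for Dai–Yuan and becomes $\kappa^{-1/2}$ for HSDY and S-HSDY, while DS-HSDY gives sufficient descent at every iteration.

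## 1. Introduction

We are concerned with minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ by iterations $x_{k+1}=x_k+\alpha_kd_k$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The directions considered here are

$$d_1=-g_1,\qquad d_k=\frac1{\delta_k}\Big(-g_k+\lambda_k\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}\,d_{k-1}\Big).\tag{1}$$

The choice $\delta_k=\lambda_k=1$ is the DY method of Dai and Yuan [1]. With $\Pi(u)=\max\{0,\min\{1,u\}\}$, their hybrid method HSDY [2] has $\delta_k=1$ and $\lambda_k=\Pi(g_k^Ty_{k-1}/\|g_k\|^2)$. Yu's S-HSDY method [3] keeps this $\lambda_k$ and takes $\delta_k=s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$. The DS-HSDY method of Qiu, Cui, Xue, and Yu [4] combines the same $\delta_k$ with

$$\lambda_k=\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ty^*_{k-1}}\,\Pi\Big(\frac{g_k^Ty^*_{k-1}}{\|g_k\|^2}\Big),\qquad y^*_{k-1}=y_{k-1}+\frac{\max\{\vartheta_k,0\}}{\|s_{k-1}\|^2}s_{k-1},\tag{2}$$

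where $\vartheta_k=2(f_k-f_{k-1})+(g_k+g_{k-1})^Ts_{k-1}$. The secant condition of Li, Tang, and Wei [5], on which (2) is based, has $f_{k-1}-f_k$ in place of $f_k-f_{k-1}$. We reserve the name DS-HSDY for the formula as published and settle the other sign in Theorem 3.

**Algorithm 1.**

*Data.* Fix $0<\rho<\sigma<1$, a point $x_1$, and one of the methods above. Put $k=1$.

*Step 1.* Stop if $g_k=0$. Otherwise form $d_k$ by (1).

*Step 2.* Take any $\alpha_k>0$ that satisfies the standard Wolfe conditions
$$g_{k+1}^Td_k>\sigma g_k^Td_k,\qquad f_{k+1}-f_k\le\rho\alpha_kg_k^Td_k.$$
Increase $k$ and return to Step 1.

A *run* is a finite or infinite sequence of such iterates with nonzero gradients. As in [4], we measure descent by
$$\gamma_k=-\delta_kg_k^Td_k/\|g_k\|^2\qquad(\delta_1=1).$$
Fix $\tau\in(0,1/4]$. Iteration $k$ is *bad* if $\gamma_k\le\tau$ and *good* otherwise. Let $B_k$ be the number of bad iterations among the first $k$.

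Dai [6] discovered the self-adjusting property of the DY method; see also the survey [7]. If

$$0<a\le\|g_k\|\le Ra\quad\text{for all }k,\tag{3}$$

then $\gamma_k\ge c/\sqrt k$, and $\sup_kB_k/k\to0$ as $\tau\to0$. Theorems 2 and 3 of [4] give versions for DS-HSDY. However, the convergence theorems of [1, 2, 4] show that $\liminf\|g_k\|=0$, so (3) fails on every infinite run that they cover. We know of no earlier result that determines the frequency of sufficient descent on such runs. The worst-case analysis of Das Gupta et al. [8] concerns other conjugate gradient formulas with exact line searches, for which $\gamma_k=1$.

We find the best constants under (3) and show that the property is lost when (3) is dropped. Our main result is that a condition number $\kappa$ restores it, with the exact orders in Table 1. In particular, the hybrid methods self-adjust better than the DY method by a power of $\kappa$. This difference is invisible under (3), where all the methods have the same best constants.

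Table 1: Worst-case order of $B_k/(k-B_k)$ over all runs and dimensions, for $\tau\le1/4$ and sufficiently large $\tau^2\kappa$. Constants depend only on $\rho$.

| Method | Polyak–Łojasiewicz | Strongly convex |
|---|---|---|
| DY | $\tau^2\kappa$ | $\tau^2\kappa$ |
| HSDY, S-HSDY | $\min\{\tau^2\kappa,(\tau\kappa)^{2/3}\}$ | $(\tau^2\kappa)^{1/2}$ |
| DS-HSDY | $(\tau^2\kappa)^{2/3}$ | $0$ |

Section 2 proves the upper bounds. Section 3 examines hypothesis (3), and Section 4 constructs infinite convergent runs that attain the orders in the table.

## 2. Self-Adjusting Property on Convergent Runs

The first assumption below is in force throughout. The second is used only where stated.

*Assumption 1.* We have $f_*=\inf f>-\infty$, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

*Assumption 2.* The Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f_*)$ holds on $\mathbb R^n$ for some $\mu>0$. We put $\kappa=L/\mu$.

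Assumption 1 gives $\|\nabla f\|^2\le2L(f-f_*)$, so $\kappa\ge1$. Every $\mu$-strongly convex function satisfies Assumption 2. Define

$$p_k=\frac{d_k}{-g_k^Td_k},\quad q_k=\|p_k\|^2,\quad m_k=g_k^Tp_{k-1},\quad t_k=-g_k^Ts_k,\quad\Delta_k=f_k-f_{k+1}.$$

Then $g_k^Tp_k=-1$ and $s_k=t_kp_k$. The Wolfe conditions become $m_{k+1}>-\sigma$ and $\Delta_k\ge\rho t_k$. Also,

$$s_{k-1}^Ty_{k-1}=(1+m_k)t_{k-1},\qquad\vartheta_k=(m_k-1)t_{k-1}-2\Delta_{k-1}.\tag{4}$$

The identities in the next lemma are those of [2, 4] in this notation.

**Lemma 2.** *Every $d_k$ is a descent direction. For $k\ge2$, both $\lambda_k$ and $\xi_k=\lambda_k/(1+(1-\lambda_k)m_k)$ lie in $[0,1]$, and*

$$\gamma_k=1-\frac{\lambda_km_k}{1+m_k},\qquad p_k=\xi_kp_{k-1}-\frac{g_k}{\gamma_k\|g_k\|^2},\qquad q_k=\xi_k^2q_{k-1}+\frac{2\gamma_k-1}{\gamma_k^2\|g_k\|^2}.\tag{5}$$

*The hybrid methods also satisfy $\lambda_k\|g_k\|\le\|y_{k-1}\|$.*

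*Proof.* If $d_{k-1}$ is a descent direction, then (4) gives $s_{k-1}^Ty_{k-1}>0$. Hence $\delta_k>0$ and $0\le\lambda_k\le1$. The first two identities follow from (1), and the first shows that $\gamma_k\ge1/(1+|m_k|)>0$. The denominator of $\xi_k$ equals $\lambda_k+(1-\lambda_k)(1+m_k)$, so $\xi_k\in[0,1]$. Squaring $p_k+g_k/(\gamma_k\|g_k\|^2)=\xi_kp_{k-1}$ gives the third identity.

The last claim is immediate for HSDY and S-HSDY. For DS-HSDY it follows from (2) and, omitting indices,
$$\|y^*\|\le\|y\|+\frac{\max\{\vartheta,0\}}{\|s\|}\le\|y\|\,\frac{s^Ty^*}{s^Ty}.\qquad\square$$

The parameter $\delta_k$ does not occur in (5). Thus S-HSDY has the same runs and the same $\gamma_k$ as HSDY, and we no longer distinguish them.

**Theorem 3.** *If $f$ is convex, DS-HSDY has $\gamma_k>1/4$ for all $k$. If $\vartheta_k$ is taken with the sign of [5], then $\gamma_k>1/2$ for all $k$, even without convexity.*

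*Proof.* We may assume $m_k>0$. By (2), (4), and (5),
$$1-\gamma_k\le\frac{m_kt_{k-1}}{s_{k-1}^Ty^*_{k-1}}.$$
With the sign of [5], the denominator is at least $2m_kt_{k-1}+2\Delta_{k-1}$, which proves the second claim.

With the published sign, it is at least $2m_kt_{k-1}-2\Delta_{k-1}$. A bad iteration has $1-\gamma_k\ge3/4$ and $m_k\ge1/\tau-1$. Hence, for any $f$, a bad iteration of DS-HSDY satisfies

$$\Delta_{k-1}\ge\frac{m_kt_{k-1}}3\ge\frac{t_{k-1}}{4\tau}.\tag{6}$$

For convex $f$ we have the standard inequality

$$t_{k-1}-\Delta_{k-1}\ge\frac{\|y_{k-1}\|^2}{2L}>0,\tag{7}$$

which excludes (6) with $\tau=1/4$. □

**Theorem 4.** *Under Assumption 2, every run satisfies, for every $k$,*

$$\frac{B_k}{k-B_k}\le\begin{cases}2\tau^2\kappa&\text{for all the methods},\\ \tfrac32(\tau\kappa/\rho)^{2/3}&\text{for HSDY},\\ 4(\tau^2\kappa)^{2/3}&\text{for DS-HSDY},\\ 4(\tau^2\kappa/\rho)^{1/2}&\text{for HSDY, if $f$ is convex}.\end{cases}$$

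*Proof.* Let $V_k=2L(f_k-f_*)q_k$ and $V_0=0$. Since $(2\gamma-1)/\gamma^2\le1$, relation (5) and Assumption 2 give $V_k\le V_{k-1}+\kappa$. For $0<\theta\le1$, a good iteration therefore raises $V^\theta$ by at most $\kappa^\theta$. If every bad iteration lowers $V^\theta$ by at least $b$, it follows that

$$B_k\le(k-B_k)\,\kappa^\theta/b.\tag{8}$$

Let $k$ be bad. Then (5) gives $q_k\le q_{k-1}-1/(2\tau^2\|g_k\|^2)$. Hence $V_k\le V_{k-1}-1/(2\tau^2)$, which proves the first bound.

Put $z=\|g_k\|\sqrt{q_{k-1}}$. Both $f-f_*$ and $q$ decrease at this iteration, so

$$1-\frac{V_k}{V_{k-1}}\ge\max\{X,Y\},\qquad X=\frac{2L\Delta_{k-1}q_{k-1}}{V_{k-1}},\quad Y=\frac1{2\tau^2z^2}.$$

By concavity, $V_{k-1}^\theta-V_k^\theta\ge\theta V_{k-1}^\theta X^\theta Y^{1-\theta}$. A bad iteration also has $\lambda_k\ge3/4$. For the hybrid methods, Lemma 2 then gives $\|y_{k-1}\|\ge\frac34\|g_k\|$.

Suppose that $\Delta_{k-1}\ge Dt_{k-1}$. Since $Lt_{k-1}\sqrt{q_{k-1}}=L\|s_{k-1}\|\ge\|y_{k-1}\|$, we have $V_{k-1}X\ge\frac32Dz$. With $\theta=2/3$ the powers of $z$ cancel, and (8) holds with $b=\frac23(D/\tau)^{2/3}$. Taking $D=\rho$ gives the second bound. Taking $D=1/(4\tau)$, as allowed by (6), gives the third.

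For convex $f$, (7) gives $V_{k-1}X\ge\rho\|y_{k-1}\|^2q_{k-1}\ge\rho z^2/2$. Thus (8) holds with $\theta=1/2$ and $b=\sqrt\rho/(4\tau)$. □

The same quantity $V_k$ controls the worst single iteration.

**Theorem 5.** *Under Assumption 2, HSDY and DS-HSDY satisfy $\gamma_k\ge\frac13\rho(1-\sigma)\kappa^{-3/2}$ for all $k$.*

*Proof.* Let $c=\rho(1-\sigma)$ and $U=\kappa^3/c^2\ge\kappa$. We show by induction that $V_k\le2U$, starting from $V_1\le\kappa$. For $k\ge2$, put $z=\|g_k\|\sqrt{q_{k-1}}$ and
$$V'=2L(f_k-f_*)q_{k-1}=V_{k-1}-2L\Delta_{k-1}q_{k-1}.$$
Then $V'/\kappa\le z^2\le V'$ and $V_k\le\xi_k^2V'+\kappa$. The induction step is immediate if $\xi_k\le1/2$ or $V'\le U$.

Otherwise $\lambda_k\ge(1-\sigma)\xi_k\ge(1-\sigma)/2$, and Lemma 2 gives
$$2L\Delta_{k-1}q_{k-1}\ge2\rho\|y_{k-1}\|\sqrt{q_{k-1}}\ge cz\ge c\sqrt{U/\kappa}=\kappa.$$
Hence $V_k\le V_{k-1}$, completing the induction. In all cases $|m_k|\le z\le\sqrt{2U}$, so $\gamma_k\ge1/(1+\sqrt{2U})\ge1/(3\sqrt U)$. □

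## 3. Limits of the Classical Property

In each example we prescribe gradients $g_k$, steps $t_k$, and decreases $\Delta_k$, and then interpolate the resulting data, as in performance estimation [8, 9]. Two consequences of (2) and (5) will be used repeatedly.

First, if $g_k^Tg_{k-1}\le0$ and, for DS-HSDY, $\vartheta_k\le0$, then $\lambda_k=1$. Whenever $\lambda_k=1$,

$$\gamma_k=\frac1{1+m_k},\qquad p_k=p_{k-1}-\frac{(1+m_k)g_k}{\|g_k\|^2},\qquad q_k=q_{k-1}+\frac{1-m_k^2}{\|g_k\|^2}.\tag{9}$$

Second, if $g_k$ is parallel to $p_{k-1}$, then $p_k=-g_k/\|g_k\|^2$ for any $\lambda_k$. We call this a *restart*.

For data $(x_j,f_j,g_j)$, let $E_{ij}=f_i-f_j-g_j^T(x_i-x_j)$. Along a run, for $i<j$,

$$E_{ij}=\sum_{l=i}^{j-1}(\Delta_l+t_lg_j^Tp_l),\qquad E_{ji}=-\sum_{l=i}^{j-1}(\Delta_l+t_lg_i^Tp_l).\tag{10}$$

Given $M\ge2$ and $H\ge1$, consider the following conditions, required for all $i\ne j$:

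$$E_{ij}\ge\|g_i-g_j\|^2/M+\|x_i-x_j\|^2/H,\tag{C}$$

$$|f_i-f_j|\le M\|x_i-x_j\|^2,\qquad\|g_j\|\le M\|x_i-x_j\|,\qquad\|g_j\|^2\le Mf_j,\tag{W}$$

$$f_j\le H\|g_j\|^2,\qquad f_j\le H\|x_i-x_j\|^2.\tag{P}$$

We use a theorem of Azagra, Le Gruyer, and Mudarra [10, Theorem 2.4]. If any family of data satisfies $E_{ij}\ge\|g_i-g_j\|^2/(2\Lambda)$ for all $i,j$, then the convex envelope of

$$x\mapsto\inf_j\Big\{f_j+g_j^T(x-x_j)+\frac\Lambda2\|x-x_j\|^2\Big\}\tag{11}$$

interpolates the values and gradients and has a $\Lambda$-Lipschitz gradient. Parts (a) and (b) below follow by the usual quadratic shifts [9, 10]. Part (c) shows that, for separated points, the Polyak–Łojasiewicz inequality need only be checked on the data, at the cost of one more variable.

**Lemma 6.**

(a) *Under* (C), *the data have a $(1/H)$-strongly convex interpolant with $(M+1)$-Lipschitz gradient. The value $H=\infty$ is allowed and gives a convex interpolant.*

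(b) *Under* (W), *they have a nonnegative interpolant with $38M$-Lipschitz gradient.*

(c) *Suppose that* (W) *and* (P) *hold, that all $f_j>0$, and that the data are finite or $f_j\to0$. Then the data $((x_j,0),f_j,(g_j,0))$ have a nonnegative interpolant on $\mathbb R^{n+1}$ satisfying Assumptions 1 and 2 with $\kappa\le CH$, where $C$ depends only on $M$.*

*Proof.* (a) Subtract the values and gradients of $\|x\|^2/(2H)$. The new $E_{ij}$ is at least
$$\frac{\|g_i-g_j\|^2}M+\frac{\|x_i-x_j\|^2}{2H}\ge\frac{\|g_i-g_j-(x_i-x_j)/H\|^2}{2M}.$$
Apply the cited theorem and add the quadratic back.

(b) Add the values and gradients of $3M\|x\|^2$. The new $E_{ij}$ is at least $M\|x_i-x_j\|^2$, and the new gradients differ by at most $8M\|x_i-x_j\|$. So the theorem applies with $\Lambda=32M$. The quadratics in (11) become
$$3M\|x\|^2+f_j+g_j^T(x-x_j)+13M\|x-x_j\|^2\ge3M\|x\|^2.$$
The envelope therefore dominates $3M\|x\|^2$, which we now subtract.

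(c) Let $\phi$ be given by (b), and put $\Lambda=38M$. Write $z=(x,w)$, $z_j=(x_j,0)$, and $r_j=\sqrt{f_j/H}$. By (P), $\|g_j\|\ge r_j$, and the balls $U_j$ of radius $r_j/(4\Lambda)$ about $z_j$ are disjoint.

Fix a smooth radial function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, supported inside the ball of radius $1/(4\Lambda)$. For $\nu=c_0/\sqrt H$, with $0<c_0\le1/2$ to be chosen, define

$$\omega=\sqrt{\phi(x)+\nu^2w^2},\qquad W=w\Big(1-\sum_j\chi\Big(\frac{z-z_j}{r_j}\Big)\Big),\qquad\psi=\omega+2\nu W,\qquad f=\psi^2.$$

Both $W$ and $\nabla W$ vanish at $z_j$, so $f$ has the prescribed values and gradients. Below, $C$ depends only on $M$.

*Smoothness.* The nonnegative function $\omega^2$ has a $\Lambda$-Lipschitz gradient. Hence $\omega$ is $\sqrt\Lambda$-Lipschitz. On $\Omega=\{\omega>0\}$ its gradient is locally Lipschitz, with $\|\nabla^2\omega\|\le C/\omega$ almost everywhere. In $U_j$ we have
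$$\tfrac12r_j\sqrt H\le\omega\le\tfrac32r_j\sqrt H,$$
so the balls are locally finite in $\Omega$. Moreover $\|\nabla W\|\le C$, and $\nabla^2W$ is bounded by $C/r_j$ in $U_j$ and vanishes elsewhere in $\Omega$.

Thus $|\psi|\le3\omega$, $\|\nabla\psi\|\le C$, and $\|\nabla^2\psi\|\le C/\omega$. It follows that $\nabla f=2\psi\nabla\psi$ is $C$-Lipschitz on segments contained in $\Omega$. Outside $\Omega$, the bound $0\le f\le9\omega^2$ gives $\nabla f=0$. The estimate $\|\nabla f\|\le C\omega$ then gives the Lipschitz bound on segments that leave $\Omega$.

*Assumption 2.* In $\Omega$ outside the balls, $\partial_w\psi=\nu^2w/\omega+2\nu\ge\nu$. In $U_j$ we have $\|\nabla\phi\|\ge\frac34r_j$, and hence $\|\nabla\omega\|\ge1/(4\sqrt H)$. For $c_0$ small in terms of $M$, this gives $\|\nabla\psi\|\ge\nu$ there too. Therefore $\|\nabla f\|^2\ge4\nu^2f\ge4\nu^2(f-f_*)$ everywhere. □

The inequalities in the next theorem come from Dai's argument [6]. The new assertions are that they, and Theorem 5, cannot be improved.

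**Theorem 7.** *For each of the methods, a finite run satisfying* (3) *has*
$$\gamma_k\ge\frac1{1+R\sqrt{k-1}},\qquad B_k\le\frac{R^2\tau^2}{1-2\tau}(k-B_k).$$
*Already for $n=2$, the first bound is attained for each $k\ge2$ and $R\ge1$, and the constant in the second cannot be lowered. The exponent $3/2$ in Theorem 5 is best possible for $n=3$.*

*Proof.* By (5), $q_{k-1}\le(k-1)/a^2$, so $|m_k|\le R\sqrt{k-1}$. Also,
$$0<a^2q_k\le(k-B_k)-B_k\frac{1-2\tau}{R^2\tau^2}.$$
These give the two bounds.

For sharpness, take $g_1=(-1,0)$. For $2\le j\le N$, let $g_j$ be a unit vector with $g_j\perp p_{j-1}$ and $g_j^Tg_{j-1}\le0$, starting with $g_2=(0,-1)$. Then $m_j=0$, $\vartheta_j<0$, $p_j=p_{j-1}-g_j$, and $q_j=j$. For $j\ge3$ we have $g_j^Tp_{j-2}=g_j^Tg_{j-1}\le0$, so the turns of $p_j$ alternate in sense. Their sizes $\arctan((j-1)^{-1/2})$ decrease. Hence all $p_j$ have polar angles in $[0,\pi/4]$.

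Take $t_j=\Delta_j=j^{-1/2}$ for $j<N$, so that these steps have unit length. Finish with
$$\|s_N\|=R,\qquad g_{N+1}=Rp_N/\sqrt N,\qquad\Delta_N=f_{N+1}=R^2.$$
The Wolfe conditions hold, $g_{N+1}^Tg_N<0$, and $\vartheta_{N+1}<0$. Thus (9) gives $\gamma_{N+1}=1/(1+R\sqrt N)$.

If $\ell$ is the length of the path between $x_i$ and $x_j$, then $\|x_i-x_j\|\ge\ell/\sqrt2$, $\|g_j\|\le\ell$, and $|f_i-f_j|\le\ell^2$. So (W) and (P) hold with $M=2$ and $H=2R^2+4\sqrt N\ge2f_1$. Lemma 6(b) shows that the first bound is attained. With $R=N^{1/4}$, Lemma 6(c) gives $\kappa=O(\sqrt N)$ and $\gamma_{N+1}\le N^{-3/4}$, which proves the last claim.

For the second bound, put $m=1/\tau-1$ and continue differently after iteration $N$. While $R^2q_{k-1}\ge m^2$, choose $g_k$ with $\|g_k\|=R$ and $m_k=m$. The components of $g_k$ and $g_{k-1}$ along $p_{k-1}$ have opposite signs, so we can choose the sign of the other component to get $g_k^Tg_{k-1}\le0$. Use steps that keep the points distinct, decreases $(1+m)t_{k-1}$, and a positive final value. Then $\vartheta_k<0$, and the finite data satisfy (W) for some $M$. By (9), there are at least $(R^2N-m^2)/(m^2-1)$ bad iterations and only $N$ good ones. Since $m^2-1=(1-2\tau)/\tau^2$, letting $N\to\infty$ finishes the proof. □

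Without (3) or Assumption 2, no frequency of sufficient descent is guaranteed.

**Theorem 8.** *Let $S$ be an infinite set of positive integers containing $1$, and let $\tau_k>0$ be arbitrary. For each method there are a function on $\mathbb R^2$ with Lipschitz gradient and bounded level sets, and a run converging to a global minimizer, such that $\gamma_k\le\tau_k$ for all $k\notin S$. For DY and HSDY the function is convex.*

*Proof.* Consider first DY or HSDY. Split the indices into consecutive segments, each starting at an element of $S$ and containing no other.

*One segment.* Number its indices $0,\dots,N$ for the moment. Take $g_0=-p_0=(-1,0)$ and angles $0<\varphi_1<\dots<\varphi_{N+1}=\pi/2$. Suppose that $p_0,\dots,p_{j-1}$ have polar angles in $[0,\varphi_j)$. Put $v=(\sin\varphi_j,-\cos\varphi_j)$ and $g_j=Av$ with $A>0$. Then $g_j^Tp_l>0$ for $l<j$.

As $A\to\infty$, we have $m_j\to\infty$ and $\lambda_j\to1$, so $\gamma_j\to0$. By (1), the direction of $p_j$ tends to that of $-v+p_{j-1}/(v^Tp_{j-1})$, whose polar angle is $\varphi_j$. A large $A$ therefore gives the prescribed bound on $\gamma_j$ and continues the induction.

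*Joining the segments.* Write $\ell_l=\|s_l\|$. We arrange that

$$g_j^Tp_l\ge-\rho/2\ \ (l<j),\qquad\|g_j\|^2\le t_i\ \ (i\le j),\tag{12}$$

$$t_l+\|g_i\|\ell_l\le(1-\rho)4^{i-l}t_i\ \ (i<l).\tag{13}$$

Given the earlier segments, rotate the new one so that its first gradient is parallel to the preceding direction. This produces a restart. Choose its lengths $\ell_l$ successively so small that (13) holds. Then keep these lengths and multiply all gradients of the segment by a small $\eta>0$. Its numbers $t_l$ are multiplied by $\eta$, its values $\gamma_j$ for $j\notin S$ are unchanged, and (13) is preserved. For small $\eta$, (12) holds as well. In particular, $m_j>-\sigma$.

Since $t_i\le\|g_i\|\ell_i$, (13) gives $\ell_l\le4^{i-l}\ell_i$. Likewise, (12) gives $\|g_i\|\le\ell_i$, and then $\|g_j\|\le\ell_i$ for all $j\ge i$. Thus $x_k$ converges and $g_k\to0$.

*Function values.* Take $\Delta_l=\rho t_l$ and $f_k=\sum_{l\ge k}\Delta_l$. For $i<j$, relations (10), (12), and (13) yield
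$$E_{ij}\ge\tfrac12\rho t_i,\qquad E_{ji}\ge\tfrac23(1-\rho)t_i,\qquad\|g_i-g_j\|^2\le4t_i.$$
Lemma 6(a) gives a convex interpolant, which is minimized at $\lim x_k$.

For DS-HSDY, keep the points and gradients of the HSDY example, but take $\Delta_l=(1+|m_{l+1}|)t_l\le2\ell_l^2$. Now every $\vartheta_k$ is negative, so the two methods agree. We have $\|g_i\|^2\le f_i\le3\ell_i^2$, and $\|x_i-x_j\|\ge\frac23\ell_i$ for $i<j$. Hence (W) holds with $M=7$. Lemma 6(b) gives a nonnegative interpolant that vanishes at $\lim x_k$.

In either case, adding the squared distance to a ball containing the iterates makes the level sets bounded. □

## 4. Matching Lower Bounds

**Theorem 9.** *There are constants $c,\kappa_0>0$, depending only on $\rho$, with the following property. Let $\tau\le1/4$ and $\tau^2\kappa\ge\kappa_0$, and let $\Phi$ be a nonzero entry of Table 1. Then there are a function in the corresponding class, with condition number at most $\kappa$, and an infinite run of the corresponding method converging to a minimizer, such that*
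$$\lim_{k\to\infty}\frac{B_k}{k-B_k}\ge c\,\Phi.$$
*For the hybrid methods in the Polyak–Łojasiewicz column, $n=3$ suffices. The other examples have $n=O(\Phi)$.*

Put $m=1/\tau-1\ge3$. The constants implied by $\lesssim$ and $\gtrsim$ depend only on $\rho$.

A *block of length $N$* consists of data $(x_j,f_j,g_j)$, $0\le j\le N+1$, at distinct points, with the following properties:

- The triples $0,\dots,N$ form a run with $\gamma_1=\dots=\gamma_N=\tau$.
- The last triple is $(0,0,0)$.
- The last step satisfies $x_{N+1}=x_N+t_Np_N$ and $\Delta_N>\rho t_N>0$.

**Lemma 10.** *Suppose that a block satisfies* (C), *or* (W) *and* (P), *with finite $M,H$. Then there are data for an infinite run that tend to $(0,0,0)$, satisfy the same conditions with $2M,2H$, and repeat the pattern of one good and $N$ bad iterations.*

*Proof.* Choose an orthogonal matrix $Q$ with $Qg_0$ parallel to $p_N$. For small $\varepsilon>0$, let $v$ solve $v=\varepsilon Q(x_0+v)$. Concatenate, for $i=0,1,\dots$, the copies
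$$\big(\varepsilon^iQ^i(x_j+v),\ \varepsilon^{2i}f_j,\ \varepsilon^iQ^ig_j\big),\qquad0\le j\le N.$$
The methods and the conditions (C), (W), (P) are invariant under these similarities.

The last step of copy $0$ ends at $v$, the first point of copy $1$. Its decrease is $f_N-\varepsilon^2f_0$, and its final slope is $\varepsilon(Qg_0)^Tp_N$. For small $\varepsilon$, it is a Wolfe step and is followed by a good iteration, which is a restart. The same holds at every junction.

It remains to check pairs consisting of triple $j$ of copy $0$ and a triple of a later copy. As $\varepsilon\to0$, these pairs tend, uniformly over the later copies, to the pair $(j,N+1)$ of the block. Since $x_j\ne0$, that pair satisfies the two-point inequalities strictly once the constants are doubled. □

*Proof of Theorem 9.* We construct three blocks for every $N\ge1$. In each, the gradients, steps, and decreases determine the data, because the last triple is zero.

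**Block 1: HSDY, strongly convex.** Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$ and $\mathbf 1$ their sum. Put $g_0=-\mathbf 1/(mN)$ and $g_j=e_j$ for $1\le j\le N$. Consecutive gradients have nonpositive inner products, so (9) applies. The first $j$ coordinates of $p_j$ equal $-1$ and the others equal $m$. Hence $m_j=m$ and $\gamma_j=\tau$.

With $D=(1+\rho)/2$, take $t_0=3N/(1-D)$, $t_1=\dots=t_N=1$, and $\Delta_l=Dt_l$. For $i<j$, let $T=t_i+\dots+t_{j-1}$, so that $1\le T\lesssim N$. By (10) and $g_0^Tp_l\le1$,
$$E_{ij}\ge DT,\qquad E_{ji}=(1-D)T\ \ (i\ge1),\qquad E_{j0}\ge(1-D)t_0-2N=N.$$
Also, $\|g_i-g_j\|\le2$ and $\|x_i-x_j\|^2\le m^2NT^2\lesssim m^2N^2T$. Thus the points are distinct, and (C) holds with

$$M\lesssim1,\qquad H\lesssim m^2N^2.\tag{14}$$

**Directions for Blocks 2 and 3.** Set
$$r=1-\frac1{1000N},\qquad\eta=\frac{(1-r)(1+mr)}{(m-1)r},\qquad\theta=1-\eta,\qquad K=\frac{1+m}{(1-r)^2+2r\eta}.$$
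Then $1-r<\eta<3(1-r)$ and $4/3\le K\eta\le1+m$. Given unit vectors $u_0,\dots,u_N$ with $u_{j-1}^Tu_j=\theta$, define $p_j=r^ju_j$, $g_0=-u_0$, and

$$g_j=Kr^{1-j}(u_{j-1}-ru_j)=(1+m)\frac{p_{j-1}-p_j}{\|p_{j-1}-p_j\|^2},\qquad1\le j\le N.\tag{15}$$

We have $g_j^T(p_{j-1}-p_j)=1+m$. We also have $g_j^T(p_{j-1}+mp_j)=0$, because
$$(u_{j-1}-ru_j)^T(u_{j-1}+mru_j)=(1-r)(1+mr)-(m-1)r\eta=0.$$
Therefore $g_j^Tp_j=-1$ and $m_j=m$. These vectors obey (9) with $\gamma_j=\tau$. Writing $G=m\sqrt N$, they satisfy $1\le\|g_j\|\lesssim G$ for $0\le j\le N$.

**Block 2: the hybrid methods, Polyak–Łojasiewicz.** In $\mathbb R^2$, take
$$u_j=\big(\sqrt{1-\eta/2},\ (-1)^j\sqrt{\eta/2}\big).$$
Then $g_1^Tg_0=-m<0$. For $j\ge2$, the product $g_j^Tg_{j-1}$ has the sign of $(1-\eta/2)(1-r)^2-(\eta/2)(1+r)^2$, which is negative.

Let $D=1$ for HSDY and $D=m$ for DS-HSDY. Take all $t_j=G$, with $\Delta_j=DG$ for $j<N$ and $\Delta_N=G^2$. For DS-HSDY, (4) gives $\vartheta_j<0$. Hence $\lambda_j=1$ in both cases, and we have a block.

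The first coordinates of all $p_j$ exceed $1/2$, so $\|x_i-x_j\|\ge G|i-j|/2\ge1$ for $i\ne j$. Moreover $|f_i-f_j|\le G^2|i-j|$, and $f_j\ge G^2$ for $j\le N$. Thus (W) and (P) hold with

$$M\lesssim1,\qquad H=f_0=m^2N+DmN^{3/2}.\tag{16}$$

**Block 3: DY, strongly convex.** The DY method keeps $\lambda_j=1$ even when the gradient turns slowly, and this block exploits that freedom. Since the Gaussian kernel is positive definite, we may choose $u_j\in\mathbb R^{N+1}$ with $u_i^Tu_j=\theta^{(i-j)^2}$. For $1\le j\le N$ and $d\ge0$ in the relevant range, (15) gives
$$g_j^Tp_{j-1-d}=a_d:=Kr^{-d}\theta^{d^2}(1-r\theta^{2d+1}),$$
$$-g_j^Tp_{j+d}=b_d:=Kr^{1+d}\theta^{d^2}(r-\theta^{2d+1}).$$
As $\theta<r<1$, we have $a_d\ge b_d>0$. Also $b_0=1$.

Let $J=\lceil3\sqrt N\rceil$, so that $5J^2\eta\le1/4$. For $1\le d\le J$, the inequalities $1-\theta^{2d}\ge2d\eta\theta^{2d-1}$ and $K\eta\ge4/3$ give
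$$b_d=r^d\theta^{d^2}\big[1+Kr\theta(1-\theta^{2d})\big]\ge\theta^{d^2+3d+1}\big(1+\tfrac83d\big)\ge(1-5d^2\eta)\big(1+\tfrac83d\big).$$
Consequently,

$$a_d\ge b_d\ge1+d\qquad(0\le d\le J).\tag{17}$$

With $D=(1+\rho)/2$, take $\Delta_l=Dt_l$, where
$$t_0=\frac{3m^2N}{1-D},\qquad t_1=\dots=t_{N-1}=m^2,\qquad t_N=m^2N.$$
Note that $\sum_{l\ge1}t_l\le2m^2N$. For $i<j$, put $w=N$ if $i=0$ or $j=N+1$, and put $w=\min\{(j-i)^2,N\}$ otherwise. We claim that

$$E_{ij},\,E_{ji}\gtrsim m^2w.\tag{18}$$

Each term of $E_{ij}$ in (10) is at least $Dt_l$, which settles the cases $i=0$ and $j=N+1$. In the remaining case, $E_{ij}\ge m^2\sum_{d<j-i}a_d\gtrsim m^2w$ by (17).

For $E_{ji}$ there are three cases.

- If $i=0$, then $g_0^Tp_l<0$ gives $E_{j0}\ge(1-D)t_0-2m^2N=m^2N$.
- If $i\ge1$ and $j-i\le J+1$, then (17) gives $E_{ji}\ge(1-D)\sum_{l=i}^{j-1}t_l(1+l-i)$. This is $\gtrsim m^2(j-i)^2$, and it is $\gtrsim t_N$ when $j=N+1$.
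- If $i\ge1$ and $j-i>J+1$, then $E_{ji}\ge m^2\sum_{d=0}^Jb_d-2m^2N\ge m^2(J^2/2-2N)\ge2m^2N$.

This proves (18), and in particular the points are distinct.

Next, for $1\le j<N$,
$$g_{j+1}-g_j=Kr^{-j}\big[(1-r)^2u_j-r(u_{j+1}-2u_j+u_{j-1})\big],$$
and
$$\|u_{j+1}-2u_j+u_{j-1}\|^2=6-8\theta+2\theta^4=2\eta^2(\theta^2+2\theta+3)\le12\eta^2.$$
Hence $\|g_{j+1}-g_j\|\lesssim K\eta\lesssim m$. Together with $\|g_j\|\lesssim m\sqrt N$, this gives $\|g_i-g_j\|^2\lesssim m^2w$. Finally, $\|p_l\|\le1$ gives
$$\|x_i-x_j\|^2\le(t_i+\dots+t_{j-1})^2\lesssim m^4Nw.$$
By (18), condition (C) holds with

$$M\lesssim1,\qquad H\lesssim m^2N.\tag{19}$$

**Choice of $N$.** Lemmas 10 and 6 turn each block into a function with condition number $\lesssim H$ and a run converging to a minimizer, with $B_k/(k-B_k)\to N$. Since $m\le1/\tau$, the bounds (14), (16), and (19) give

| Case | Order of the bound on $H$ |
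|---|---|
| HSDY, strongly convex | $N^2/\tau^2$ |
| HSDY, Polyak–Łojasiewicz | $N/\tau^2+N^{3/2}/\tau$ |
| DS-HSDY, Polyak–Łojasiewicz | $N^{3/2}/\tau^2$ |
| DY, both classes | $N/\tau^2$ |

In each case take $N=\lfloor2c\Phi\rfloor$. For small $c$, the condition number is at most $\kappa$. For large $\kappa_0$, we have $N\ge c\Phi\ge1$. □

## 5. Conclusion

The self-adjusting estimates are exact under their original hypothesis, but they do not extend to general convergent runs. Under the Polyak–Łojasiewicz inequality or strong convexity, Table 1 gives the worst-case ratio of bad to good iterations up to constants. The spectral scaling has no effect on this ratio, and the hybrid truncation lowers its exponent. The function-value correction removes bad iterations on convex functions, and on all functions under Assumption 1 if the sign of [5] is used.

The lower bounds use the overshooting allowed by the standard Wolfe conditions; strong Wolfe steps give $\gamma_k\ge1/(1+\sigma)$ by (5). They measure the frequency of sufficient descent and make no claim about the speed of convergence. We have not determined the strongly convex exponents in a fixed dimension.

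## References

[1] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, no. 1, pp. 177–182, 1999.

[2] Y. H. Dai and Y. Yuan, "An efficient hybrid conjugate gradient method for unconstrained optimization," *Annals of Operations Research*, vol. 103, pp. 33–47, 2001.

[3] G. Yu, *Nonlinear self-scaling conjugate gradient methods for large-scale optimization problems*, Ph.D. thesis, Sun Yat-Sen University, 2007.

[4] Y. Qiu, D. Cui, W. Xue, and G. Yu, "A self-adjusting spectral conjugate gradient method for large-scale unconstrained optimization," *Abstract and Applied Analysis*, vol. 2013, Article ID 814912, 2013.

[5] G. Li, C. Tang, and Z. Wei, "New conjugacy condition and related new conjugate gradient methods for unconstrained optimization," *Journal of Computational and Applied Mathematics*, vol. 202, no. 2, pp. 523–539, 2007.

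[6] Y.-H. Dai, "New properties of a nonlinear conjugate gradient method," *Numerische Mathematik*, vol. 89, no. 1, pp. 83–98, 2001.

[7] W. W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods," *Pacific Journal of Optimization*, vol. 2, no. 1, pp. 35–58, 2006.

[8] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[9] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[10] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces," *Journal of Functional Analysis*, vol. 274, pp. 3003–3032, 2018; arXiv:1706.02235.
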